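# A sharp Liapunov condition for the vanishing discount limit under partial observations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Borkar and Budhiraja (Stochastic Process. Appl. 112 (2004) 79) treat ergodic control under partial observations by letting the discount vanish along a subsequence. They assume a positive continuous transition density, a bounded continuous cost and two Liapunov inequalities. We show that the subsequence cannot be dispensed with. More precisely, replace the constant drift of their first Liapunov function $\mathscr V$ by one of order $(\log\mathscr V)^s$. If $s>1/2$, the renormalized discounted values converge at every initial law that integrates $\mathscr V$. If $0\le s\le 1/2$, they can oscillate, even with a scalar state and binary observations.

## 1. Introduction

Borkar and Budhiraja (2004), building on Borkar (2000, 2003), approach the ergodic dynamic programming equation for a partially observed Markov process through the discounted value functions $V_\alpha$. They renormalize these and extract a limit along some sequence $\alpha(n)\to1$. Two questions remain. Does the limit exist without passing to a subsequence? And how fast does $(1-\alpha)V_\alpha$ approach the optimal ergodic cost $\beta$?

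Their first Liapunov inequality asks that a function $\mathscr V$ decrease in the mean by a fixed amount outside a ball. We ask for a decrease of order $(\log\mathscr V)^s$ and keep the rest of the model, so that $s=0$ is their case. Put $L=\log\frac1{1-\alpha}$. For initial laws that integrate $\mathscr V$, we prove the following.

- If $s>1/2$, then $V_\alpha-\beta/(1-\alpha)$ converges to a distinguished solution of the dynamic programming equation (Theorem 4.2).
- If $0\le s\le1/2$, then $V_\alpha-\beta/(1-\alpha)=O(L^{1/2-s}\log L)$ (Theorem 4.1).
- For each $0\le s\le 1/2$ there is a model on the real line in which $V_\alpha(\delta_0)-V_\alpha(\delta_1)$ has no limit. In it, $\beta/(1-\alpha)-V_\alpha(\delta_0)$ tends to infinity and is at least of order $L^{1/2-s}/\log L$ (Theorem 5.1).

Under the original hypotheses, the worst error of the vanishing discount approximation is therefore $(1-\alpha)L^{1/2+o(1)}$. The example also refutes the estimate of $V_\alpha(\pi)-V_\alpha(\pi')$ on which the argument of Borkar and Budhiraja rests, so we do not rely on their theorems.

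Solvability of the ergodic equation under partial observations has been studied by Platzman (1980), Runggaldier and Stettner (1994), Hsu et al. (2006), Stettner (2019), Demirci et al. (2024) and Hsu (2026). Their conditions lead to uniformly bounded relative values, which are not available here. Convergence of the whole discounted family is known as the selection problem. Davini et al. (2016) settled it for convex Hamilton–Jacobi equations on compact manifolds, and Ishii and Siconolfi (2020) treat a noncompact case. Ziliotto (2019) gave a counterexample for a nonconvex Hamiltonian, derived from a two-player game. Our example has a single controller. The last step of our convergence proof is the argument of Davini et al.; the new work lies in the estimates that allow it to be used for every $s>1/2$.

Section 2 sets up the problem. Section 3 compares the discounted values of two initial laws, and Section 4 deduces the positive results. Section 5 gives the example on a countable state space. The Appendix transfers it to the real line.

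## 2. The control problem

The state space $S$ is Euclidean, with Lebesgue measure $\lambda$. The observation space $W$ is Polish and carries a probability measure $\eta$. The control space $U$ is compact metric. Given the past, including the current state $X_n$ and control $Z_n$, the pair $(X_{n+1},Y_{n+1})$ has law
$$p(X_n,Z_n,dz,dy)=\varphi(X_n,Z_n,z,y)\,\lambda(dz)\,\eta(dy),$$
where $\varphi$ is bounded, continuous and strictly positive. Write $P_uf(x)=\int f(z)\,p(x,u,dz,dy)$, $\pi p_u=\int p(x,u,\cdot)\,\pi(dx)$ and $\|\mu-\mu'\|=\sup_A|\mu(A)-\mu'(A)|$. The space $\mathscr P(S)$ has the weak topology.

A control is *admissible* if $Z_n$ is a function of $Y_1,\dots,Y_n$ and an independent randomization. In law, these are the wide sense admissible controls. It is *nonanticipative* if it may also use $X_0,\dots,X_n$. For $k\in C_b(S\times U)$, the ergodic cost and the discounted value are
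$$\limsup_{n\to\infty}\frac1n\sum_{i<n}E[k(X_i,Z_i)],\qquad V_\alpha(\pi)=\inf E\Big[\sum_{i\ge0}\alpha^ik(X_i,Z_i)\Big].$$
Here $X_0$ has law $\pi$, and we always minimize over admissible controls.

Let $\pi_n$ be the conditional law of $X_n$ given the observations and controls, and let $\phi(\pi,u,d\pi')$ be its transition kernel. Put $\bar k(\pi,u)=\pi(k(\cdot,u))$ and $\phi g(\pi,u)=\int g(\pi')\phi(\pi,u,d\pi')$. By Scheffé's theorem, $(\pi,u)\mapsto\pi p_u$ is continuous in total variation, and hence $\phi$ is Feller. As usual, $V_\alpha$ is then bounded and continuous,
$$V_\alpha(\pi)=\min_u\,[\bar k(\pi,u)+\alpha\,\phi V_\alpha(\pi,u)],\tag{1}$$
and a measurable minimizer yields an optimal control.

Fix $s\ge0$ and let $\ell(t)=\log^s(e+t)$.

**Assumption $(\mathrm L_s)$.** There are continuous functions $\mathscr V,\hat{\mathscr V}\ge1$ tending to infinity at infinity, a closed ball $B$ of positive radius and constants $\varepsilon_0,C>0$ such that, for all $u$,
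$$P_u\mathscr V\le\mathscr V-\varepsilon_0\,\ell(\mathscr V)+CI_B,\tag{2}$$
$$P_u\hat{\mathscr V}\le\hat{\mathscr V}-\mathscr V+CI_B.\tag{3}$$

Let $\mathscr P_1=\{\pi:\pi(\mathscr V)<\infty\}$. It is the union of the compact sets $\mathscr K_R=\{\pi:\pi(\mathscr V)\le R\}$.

**Remark.** Up to normalization, $(\mathrm L_0)$ consists of conditions (8) and (9) of Borkar and Budhiraja (2004). They make two more assumptions. Their (5) is a moment bound on the ratio $\varphi/\int\varphi\,d\eta$, and their (10) is $E[\hat{\mathscr V}(X_n)]=o(n)$. Our positive results need neither. The example satisfies both, for initial laws in their class $\mathscr P_0=\{\pi:\pi(\hat{\mathscr V})<\infty\}$.

## 3. The vanishing discount limit

In Sections 3 and 4 we assume $(\mathrm L_s)$ and, after rescaling, $0\le k\le1$. Constants $C$ depend only on the model and may change from line to line.

Let $\sigma=\min\{n\ge0:X_n\in B\}$. An *excursion* begins at each visit to $B$, and its length $\tau\ge1$ is the time until the next visit.

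**Lemma 3.1.** *Under any nonanticipative control, with initial law $\pi$:*

(i) $E[\sigma\ell(\sigma)]\le C\pi(\mathscr V)$.

(ii) *Given the past at its start, an excursion satisfies $E[\tau^2\ell(\tau)]\le C$. If $M$ is the greatest length of an excursion beginning in a fixed interval of $t$ times, then $E[M^2]\le Ct/\ell(t)$, given the past at the start of the interval.*

(iii) *For $n\ge2$ we have $E[\mathscr V(X_n);\sigma\le n]\le C\log n$, and*
$$E[\mathscr V(X_n)]\le\pi(\mathscr V)+C\log n,\qquad \frac1n\sum_{i<n}E[\mathscr V(X_i)]\le\pi(\mathscr V)+C.$$

**Proof.** Part (i) follows Douc et al. (2004). Choose $\varepsilon>0$ so that the concave function $\gamma(v)=\varepsilon\log^s(e^{s+1}+v)$ is at most $\varepsilon_0\ell(v)$. Let $\Xi_t$ be the flow of $\dot v=\gamma(v)$. Its derivative $\Xi_t'(v)=\gamma(\Xi_t(v))/\gamma(v)$ is positive and nonincreasing, and $\Xi_1(v-\gamma(v))\le v$. By Jensen's inequality, $\Xi_n(\mathscr V(X_n))$ stopped at $\sigma$ is a supermartingale. Since $\Xi_t(0)\ge t\ell(t)/C$, (i) follows.

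For $x\in B$, (3) gives $E_x\sum_{i<\tau}\mathscr V(X_i)\le C$. Apply (i) at each time $1\le i<\tau$ and sum, to get $E_x[\tau^2\ell(\tau)]\le C$. Separating excursions of length at most $t^{1/4}$ gives $E[M^2]\le\sqrt t+Ct/\ell(t^{1/4})$. This proves (ii).

For $x\in B$, the sequence $E_x[\mathscr V(X_i);\tau>i]$, $i\ge1$, is nonincreasing by (2) and has sum at most $C$. Its terms are therefore at most $C/i$. Part (iii) follows by decomposing over the last visit to $B$, since $E[\mathscr V(X_n);\sigma>n]\le\pi(\mathscr V)$. $\square$

Let $\mathscr U(x)$ be the supremum of $E_x[\sigma]$ over nonanticipative controls. It is the increasing limit of the corresponding finite horizon values, which are Borel and are attained by Borel Markov controls. For every $n$,
$$P_u\mathscr U\le\mathscr U-1+CI_B,\qquad \mathscr U\le n+C\mathscr V/\ell(n).\tag{4}$$

Let $\nu$ be the uniform law on $B$ and put $\bar V_\alpha=V_\alpha-V_\alpha(\nu)$. Since $\varphi$ is bounded below on compact sets, there are $\varepsilon_1>0$ and $\eta_1\in\mathscr P(W)$ with
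$$p(x,u,\cdot)\ge\varepsilon_1\,\nu\otimes\eta_1,\qquad x\in B,\ u\in U.\tag{5}$$

**Lemma 3.2.** $\bar V_\alpha(\pi)\ge-C(1+\pi(\mathscr U))$.

**Proof.** Split the chain as in Meyn and Tweedie (1993, Chapter 5): at each visit to $B$, with probability $\varepsilon_1$, draw the next pair $(X,Y)$ from $\nu\otimes\eta_1$. Let $\kappa$ be the first time a pair is so drawn. Then $E[\kappa]\le\pi(\mathscr U)+C$. Given everything up to time $\kappa$ except $X_\kappa$, the remaining control is admissible for the initial law $\nu$. The total cost is thus at least $E[\alpha^\kappa]V_\alpha(\nu)\ge V_\alpha(\nu)-E[\kappa]$. $\square$

For compact sets $K\subset S$ and $K'\subset W$, call step $i$ *tame* if $X_{i-1},X_i\in K$ and $Y_i\in K'$. The laws of any fixed number of steps started in $B$ are tight, uniformly over controls. By Lemma 3.1(ii), we can therefore fix $K,K'$ so that an excursion contains at most $1/100$ non-tame steps in conditional mean. Let $A_n$ be the event that more than $n/3$ of the steps $1,\dots,n$ are not tame.

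**Lemma 3.3.** *Under any nonanticipative control:*

(i) $P(A_n,\ \sigma\le n/10)\le C/n$, *and hence* $P(A_n)\le C\pi(\mathscr V)/n$.

(ii) $P(A_n,\ \sigma\le n/10,\ \text{no excursion begun before }n\text{ is longer than }n/10)\le C/n^2$.

(iii) *If $n\ge256$ and $q=\lceil\sqrt n\,\rceil$, then $P(A_q\cap A_n)\le P(\sigma>n/10)+C\pi(\mathscr V)n^{-3/2}$.*

**Proof.** Start at a stopping time at which the state is in $B$. By Chebyshev's inequality for martingales, the next $n$ excursions contain more than $n/20$ non-tame steps with conditional probability at most $C/n$. This gives (i). On the event in (ii), this excess occurs twice in succession, because $\frac13-\frac1{10}-\frac1{20}-\frac1{10}>\frac1{20}$.

For (iii), suppose $\sigma\le n/10$ and consider the first visit to $B$ at or after $q$. If it occurs by time $n/5$, then $A_n$ requires an excess after it. This contributes at most $CP(A_q)/n$. Otherwise an excursion begun before $q$ is longer than $n/10$, which has probability at most $Cq/n^2$. $\square$

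Now fix $\pi,\pi'\in\mathscr P_1$. Take the $\alpha$-optimal control for $\pi'$, regard it as a function of the observations, and use it with both initial laws. Denote the resulting laws by $P,P'$ and the filters by $\pi_n,\pi'_n$. Both filters are functions of $y=(y_1,\dots,y_n)$. Put $d_n(y)=\|\pi_n-\pi'_n\|$.

The next lemma uses the exchange of paths of Karlin and McGregor (1959). For related two-copy estimates in filtering, see Kleptsyna and Veretennikov (2008) and Douc et al. (2009).

**Lemma 3.4.** *Draw two state paths independently from $P(\cdot\mid y)$ and $P'(\cdot\mid y)$. Let $J$ count the steps $i\le n$ that are tame for both. Then $d_n(y)\le E[\theta^J\mid y]$, where $\theta<1$ depends only on the model.*

**Proof.** Let $(a_0,b_0)$ be the ordered pair of initial states. For $i\ge1$, let $a_i<b_i$ be the two states in lexicographic order; ties have probability zero. Put $\xi_0=1$, and put $\xi_i=1$ or $-1$ according as the first path is at $a_i$ or $b_i$.

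Given all the $(a_i,b_i)$, the joint density is a product of factors, the $i$th depending only on $\xi_{i-1}\xi_i$. These products of signs are thus independent. At a step tame for both paths, the factor lies between fixed positive constants, so the mean of $\xi_{i-1}\xi_i$ has modulus at most some $\theta<1$. The mean of $\xi_n$ therefore has modulus at most $\theta^J$. Finally, $\pi_n(A)-\pi_n'(A)=E[\xi_n(I_A(a_n)-I_A(b_n))\mid y]$. $\square$

We compare the two problems by matching their *observations* in blocks. Let $N\ge256$ be a power of two and $\mathbb T=\{N,2N,4N,\dots\}$. Cut the observation sequence after each time in $\mathbb T$. Let $f_t,f'_t$ be the conditional densities of the block ending at $t$, given the earlier blocks, under $P$ and $P'$.

Using independent randomization, stop at $t$ with probability $(1-f'_t/f_t)^+$ under $P$, and with probability $(1-f_t/f_t')^+$ under $P'$. Let $T\in\mathbb T\cup\{\infty\}$ be the first stop. Then
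$$Q_t(dy):=P((Y_1,\dots,Y_t)\in dy,\ T>t)=P'((Y_1,\dots,Y_t)\in dy,\ T>t).$$
In particular, $T$ has the same law under both measures. Put $\bar d_t=\int d_t\,dQ_t$.

Given $Y_1,\dots,Y_t$, the two laws of the future are within $d_t$ in total variation. Hence, given also $T>t$, we have for $t\le m$ in $\mathbb T$
$$P(T=2t\mid\cdot\,)\le d_t,\qquad E[d_m;T>m\mid\cdot\,]\le2d_t.\tag{6}$$
For the second bound, let $f,f'$ be the conditional densities of $(Y_{t+1},\dots,Y_m)$. The surviving density is at most $f\wedge f'$. Moreover, $(f\wedge f')d_m$ is at most the total mass of $|f\pi_m-f'\pi'_m|$, whose integral is at most $2d_t$.

Put
$$\Delta=\max_u\max\{\|\pi p_u-\pi'p_u\|,\ |\bar k(\pi,u)-\bar k(\pi',u)|\}.$$
Then $P(T=N)\le\max_u\|\pi p_u-\pi'p_u\|\le\Delta$. Let $n\in\mathbb T\cup\{\infty\}$, and iterate (1) up to $T\wedge n$. This gives an inequality for $\pi$ and an equality for $\pi'$. On $\{T>m\}$, the conditional mean costs over $[m,2m)$ differ by at most $\alpha^mmd_m$. Subtracting, with $\alpha^\infty=0$, we obtain
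$$\begin{aligned}\bar V_\alpha(\pi)-\bar V_\alpha(\pi')\le{}&N\Delta+\sum_{m\in\mathbb T,\,m<n}\alpha^mm\bar d_m\\&+E[\alpha^{T\wedge n}\bar V_\alpha(\pi_{T\wedge n})]-E'[\alpha^{T\wedge n}\bar V_\alpha(\pi'_{T\wedge n})].\end{aligned}\tag{7}$$

Let $e_m=P(\sigma>m/10,\,T>m)$, and define $e'_m$ likewise under $P'$. If neither path is in $A_m$, then $J\ge m/3$. So
$$d_m\le\theta^{m/3}+P(A_m\mid y)+P'(A_m\mid y),\qquad \bar d_m\le e_m+e_m'+C/m.\tag{8}$$
Inserted in (7), the term $C/m$ would cost a factor $L$. The next lemma is the improvement we need. Define
$$S_\alpha(N)=\frac1{\ell(N)}+\frac1{\log N}+\Big(\sum_{t\in\mathbb T}\alpha^t\,\frac{\log\log t}{\ell(t)^2}\Big)^{1/2},\qquad \mathscr E=S_\alpha(N)\sqrt{\pi(\mathscr V)\pi'(\mathscr V)}.$$

**Lemma 3.5.** *With $C$ independent of $N$ and $\alpha$,*
$$\sum_{m\in\mathbb T}\alpha^mm\bar d_m\le\sum_{m\in\mathbb T}m(e_m+e'_m)+C\mathscr E,\tag{9}$$
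$$E[\alpha^T\mathscr U(X_T);\ \sigma\le T<\infty]\le C\sqrt{N\Delta}+C\mathscr E.\tag{10}$$
*The second bound also holds under $P'$.*

**Proof.** *Step 1.* Let $\zeta_t=\int\sqrt{d_t}\,dQ_t$ and $q=\lceil\sqrt t\,\rceil$. At time $t$ we have $J\ge q/3$, unless some path is in $A_q$ and some path is in $A_t$. This exception is a union of four product events $F\times F'$. For each of them, the Cauchy–Schwarz inequality gives
$$\int\sqrt{P(F\mid y)P'(F'\mid y)}\;Q_t(dy)\le\sqrt{P(F)P'(F')}.$$
Use Lemma 3.3(iii) when the same path is involved twice, and Lemma 3.3(i) otherwise. By Lemma 3.4,
$$\zeta_t\le\sqrt{P(\sigma>t/10)}+\sqrt{P'(\sigma>t/10)}+C\sqrt{\pi(\mathscr V)\pi'(\mathscr V)}\;t^{-3/4}.$$
Lemma 3.1(i) gives $\sum_{t\in\mathbb T}t\ell(t)P(\sigma>t/10)\le C\pi(\mathscr V)$, and similarly for $P'$. Another application of Cauchy–Schwarz yields
$$\sum_{t\in\mathbb T}\alpha^t\Big(\frac{t\log\log t}{\ell(t)}\Big)^{1/2}\zeta_t\le C\mathscr E.\tag{11}$$

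*Step 2.* For $t\in\mathbb T$, let $M_t$ be the greatest length of an excursion beginning in $[t,2t)$. Define $M_0$ likewise for $[0,N)$. Apart from an event of probability at most $C/m^2$, the event $A_m$ is covered by $\{\sigma>m/10\}$ and the events $\{M_t>m/10\}$, $t<m$.

Insert this cover in the first inequality of (8). Each summand on the right may then be replaced by its minimum with $d_m$. For $t\in\mathbb T$, conditioning at time $t$ and using (6) and Lemma 3.1(ii) gives
$$\int d_m\wedge P(M_t>m/10\mid y)\;dQ_m\le\int2d_t\wedge\frac{Ct}{m^2\ell(t)}\;dQ_t.$$
The same holds for $P'$. Since $\sum_{m\in\mathbb T}m\,(a\wedge bm^{-2})\le C\sqrt{ab}$, block $t$ contributes at most $C\alpha^t\zeta_t\sqrt{t/\ell(t)}$ to the left side of (9). The first block contributes at most $C/\ell(N)$, and the exceptional events and powers of $\theta$ at most $C/N$. Now (11) proves (9).

*Step 3.* After $T$, switch to a nonanticipative control that nearly maximizes the mean time to reach $B$. Nothing up to $T$ changes, and Lemma 3.1 still applies. So it suffices to prove (10) with $\mathscr U(X_T)$ replaced by the remaining length of the excursion in progress at $T$, which is zero if $X_T\in B$.

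Suppose that excursion began in $[t,2t)$, $t\in\mathbb T$. Its remaining length is at most $M_t$, and $t<T\le2t+M_t$. The event $M_t>t\log^2t$ contributes at most $C/\log^2t$. Otherwise $T\le t(2+\log^2t)$, which by (6) has conditional probability at most $Cd_t\log\log t$ at time $t$. By the conditional Cauchy–Schwarz inequality, the contribution is at most a constant times the $t$th term of (11).

Suppose it began in $[0,N)$. Then either $T=N$ or $M_0>N$. These cases contribute at most $C\sqrt{N\Delta}$ and $C/\ell(N)$. Summing proves (10). $\square$

## 4. Main results

Put $S_\alpha=1+S_\alpha(256)$. This is bounded if $s>1/2$, and is $O(L^{1/2-s}\log L)$ as $\alpha\to1$ if $s\le1/2$.

**Lemma 4.1.** *For $\pi\in\mathscr P_1$, $\ \bar V_\alpha(\pi)\le C\big(\pi(\mathscr U)+S_\alpha\sqrt{\pi(\mathscr V)}\big)$.*

**Proof.** Let
$$\Phi(\pi)=b\,\pi(\mathscr U)+aS_\alpha\sqrt{\pi(\mathscr V)+D},\qquad\Theta=\sup_{\mathscr P_1}(\bar V_\alpha-\Phi)^+<\infty.$$
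We choose $N,D,b,a$ large, in that order and independently of $\alpha$, so that $\bar V_\alpha\le\Phi+\alpha\Theta$. This forces $\Theta=0$.

By (2) and (4), there is $c_0>0$ with the following property. If $\pi(B)\le c_0$, one step lowers the mean of $\mathscr U$ by at least $1/2$ and does not raise that of $\mathscr V$. For such $\pi$ the claim follows from (1) and Jensen's inequality, provided $b\ge2$.

Let $\pi(B)>c_0$, and use (7) with $\pi'=\nu$, so that $e_m'=0$. Put $G_n=E[\sigma\wedge T\wedge n]$ and note that $\sum_{m\in\mathbb T,\,m\le n}me_m\le20G_n$. By Lemma 3.2,
$$\begin{aligned}\bar V_\alpha(\pi)-\alpha\Theta\le{}&E[\alpha^{T\wedge n}\Phi(\pi_{T\wedge n})]+N+\sum_{m\in\mathbb T,\,m<n}\alpha^mm\bar d_m\\&+CE'[\alpha^{T\wedge n}(1+\mathscr U(X_{T\wedge n}))].\end{aligned}\tag{12}$$

*Case 1: $e_n\ge n^{-1/2}$ for some $n\in\mathbb T$.* Use this $n$, so that $G_n\ge\sqrt n/20$. The time $T\wedge n$ takes at most $\log_2n$ values. Optional stopping before $\sigma$ and Lemma 3.1(iii) after $\sigma$ give
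$$E[\mathscr U(X_{T\wedge n})]\le\pi(\mathscr U)-G_n+C\log^2n,$$
$$E[\mathscr V(X_{T\wedge n})]\le\pi(\mathscr V)-\varepsilon_0G_n+C\log^2n.$$
For large $N$, the first term on the right of (12) is therefore at most $\Phi(\pi)-bG_n/2$. By (8) and Lemma 3.1(iii), the others total at most $N+20G_n+C\log^2n$. This is less than $bG_n/2$ for large $b$.

*Case 2: $e_m<m^{-1/2}$ for all $m\in\mathbb T$.* Use $n=\infty$. Put $c_1=c_0\varepsilon_1$ and $w=\pi(\mathscr V)+D$. By (5), $P(T=N)\le1-c_1$. By (6) and (8), $P(T=2m)\le Cm^{-1/2}$. Also, by Cauchy–Schwarz,
$$E\big[\sqrt{\pi_T(\mathscr V)+D};\,T<\infty\big]\le\sum_{m\in\mathbb T}\sqrt{P(T=m)(w+C\log m)}.\tag{13}$$
If $N$ and then $D$ are large, this is at most $(1-c_1/4)\sqrt w$. Optional stopping gives $E[\mathscr U(X_T);T<\sigma]\le\pi(\mathscr U)-G_\infty$. By Lemma 3.5, the right side of (12) is thus at most
$$\Phi(\pi)+(20-b)G_\infty+\big(C_{N,b}-ac_1/4\big)S_\alpha\sqrt w.$$
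Take $b\ge20$ and $a$ large. $\square$

**Theorem 4.1.** *Under $(\mathrm L_s)$, the optimal ergodic cost has the same value $\beta$ for all $\pi\in\mathscr P_1$, and*
$$\Big|V_\alpha(\pi)-\frac\beta{1-\alpha}\Big|\le CS_\alpha\,\pi(\mathscr V).$$

**Proof.** Let $\rho_\alpha=(1-\alpha)V_\alpha(\nu)$. By (1), every admissible control satisfies
$$E[\bar k(\pi_i,Z_i)]\ge\rho_\alpha+E[\bar V_\alpha(\pi_i)]-\alpha E[\bar V_\alpha(\pi_{i+1})],$$
with equality for the $\alpha$-optimal one. Average over $i<n$ and let $n\to\infty$, recalling that $\bar V_\alpha$ is bounded for fixed $\alpha$. By Lemmas 3.1(iii), 3.2 and 4.1, the optimal ergodic cost from $\pi$ is within $C(1-\alpha)S_\alpha\pi(\mathscr V)$ of $\rho_\alpha$. It therefore equals $\beta:=\lim\rho_\alpha$. Taking $\pi=\nu$ gives the stated bound at $\nu$, and Lemmas 3.2 and 4.1 extend it to $\mathscr P_1$. $\square$

For the rest of this section let $s>1/2$, and put $\tilde V_\alpha=V_\alpha-\beta/(1-\alpha)$.

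**Lemma 4.2.** *The family $\{\tilde V_\alpha\}$ is bounded and equicontinuous on each $\mathscr K_R$, and $\sup_\alpha\sup_{\mathscr K_R}|\tilde V_\alpha|=o(R)$ as $R\to\infty$.*

**Proof.** We have shown that $|\tilde V_\alpha(\pi)|\le C(\pi(\mathscr U)+\sqrt{\pi(\mathscr V)})$. With (4), this gives the bounds.

Let $\pi,\pi'\in\mathscr K_R$. Use (7) with $n=\infty$ and arbitrary $N$, bounding its last two terms by Lemmas 3.2 and 4.1. By Lemma 3.1(i), the quantities $\sum_{m\in\mathbb T}me_m$ and $E[\mathscr U(X_T);T<\sigma]$ are at most $CR/\ell(N)$, and likewise under $P'$. For the second quantity, switch controls at $T$ as in Step 3 above. Also $P(T=2m)\le CR/m$ by (6) and (8). Hence (9), (10) and (13) give
$$\tilde V_\alpha(\pi)-\tilde V_\alpha(\pi')\le C_{N,R}\sqrt\Delta+C_RS_1(N).$$
Since $s>1/2$, we have $S_1(N)\to0$ as $N\to\infty$. The function $\Delta$ is continuous in $(\pi,\pi')$ and vanishes on the diagonal. Interchanging $\pi$ and $\pi'$ completes the proof. $\square$

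Let $\mathscr C$ consist of the functions $w$ on $\mathscr P_1$ that are continuous on each $\mathscr K_R$ and satisfy $\sup_{\mathscr K_R}|w|=o(R)$. Let $\mathscr M$ consist of the probability measures $\Gamma$ on $\mathscr P(S)\times U$ with
$$\int\pi(\mathscr V)\,d\Gamma<\infty,\qquad\int\bar k\,d\Gamma=\beta,\qquad\int(\phi g-g)\,d\Gamma=0\quad\text{for all }g\in C_b(\mathscr P(S)).$$

**Theorem 4.2.** *Assume $(\mathrm L_s)$ with $s>1/2$. As $\alpha\to1$, $\tilde V_\alpha$ converges uniformly on each $\mathscr K_R$ to a function $V^*\in\mathscr C$ satisfying*
$$V^*(\pi)=\min_u\,[\bar k(\pi,u)-\beta+\phi V^*(\pi,u)],\qquad\pi\in\mathscr P_1.\tag{14}$$
*The limit is the largest $w\in\mathscr C$ such that*
$$w\le\bar k-\beta+\phi w,\qquad\int w\,d\Gamma\le0\quad\text{for all }\Gamma\in\mathscr M.\tag{15}$$

**Proof.** By Lemma 4.2, every sequence $\alpha\to1$ has a subsequence along which $\tilde V_\alpha$ converges uniformly on each $\mathscr K_R$ to a member of $\mathscr C$. We have $\int\pi'(\mathscr V)\phi(\pi,u,d\pi')\le\pi(\mathscr V)+C$, so the $o(R)$ bound makes $\phi\tilde V_\alpha(\pi,u)$ converge uniformly in $u$. Thus (1) gives (14) for the limit. Integrating (1) against $\Gamma\in\mathscr M$ gives $\int\tilde V_\alpha\,d\Gamma\le0$. By dominated convergence, every subsequential limit satisfies (15).

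It remains to show that $\liminf_{\alpha\to1}\tilde V_\alpha(\pi)\ge w(\pi)$ whenever $w\in\mathscr C$ satisfies (15). Here we follow Davini et al. (2016). Let $\Gamma_\alpha=(1-\alpha)\sum_i\alpha^i\,\mathrm{Law}(\pi_i,Z_i)$ under the $\alpha$-optimal control from $\pi$. Then
$$\tilde V_\alpha(\pi)\ge\sum_i\alpha^iE[w(\pi_i)-w(\pi_{i+1})]=\frac1\alpha\Big(w(\pi)-\int w\,d\Gamma_\alpha\Big).$$
By Lemma 3.1(iii), $\int\pi'(\mathscr V)\,d\Gamma_\alpha$ is bounded, so the $\Gamma_\alpha$ are tight. By the Feller property and Theorem 4.1, each limit point $\Gamma$ lies in $\mathscr M$.

Along a sequence converging to $\Gamma$, we have $\int w\,d\Gamma_\alpha\to\int w\,d\Gamma\le0$. Indeed, replace $w$ by a continuous extension of $w|_{\mathscr K_R}$ with the same bound. This changes all the integrals by $o(1)$ as $R\to\infty$, uniformly in $\alpha$. The claim follows. $\square$

## 5. A counterexample

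Fix $0\le s\le1/2$. The example offers a sequence of opportunities. The $j$th produces prizes of duration $n_j$ at a rate of order $r_j$, each announced by an alarm. It is spoiled after time $m_j$, when false alarms begin to arrive. Its value is of order $m_jr_jn_j$.

The Liapunov conditions require $j^sr_jm_j^2$ to be summable. They require $j^sr_jn_j^2$ only to be bounded, because the controller pursues one opportunity at a time. This leaves room for an infinite total value when $\sum j^{-2s}=\infty$.

For $j\ge j_0$, with $j_0$ large, put
$$m_j=4^j,\qquad n_j=\lceil m_j\,j^{1/2}(\log j)^{1/3}\rceil,\qquad r_j=m_j^{-2}j^{-1-s}(\log j)^{-4/3}.$$
Then $r_{j+1}n_{j+1}\le r_jn_j/2$, and
$$m_jr_jn_j\sim\frac{j^{-1/2-s}}{\log j},\qquad\sum_jj^sr_jm_j^2<\infty,\qquad j^sr_jn_j^2\to0.\tag{16}$$
Let $j(t)=\min\{j\ge j_0:t<m_j\}$, and call $\{t\ge0:j(t)=j\}$ *window $j$*. Put $b_t=r_{j(t)}n_{j(t)}$. For signs $\chi_j=\pm1$, put
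$$\Sigma(t)=\tfrac12\sum_{i\le t}\chi_{j(i)}b_i.$$
Take $\chi_j=1$ until $\Sigma$ exceeds $1/8$ at the end of a window. Then take $\chi_j=-1$ until $\Sigma$ is below $-1/8$ at the end of a window, and so on. By (16), the sign changes infinitely often, and $|\Sigma|\le1/4$ if $j_0$ is large. For $c=\pm1$, put $\vartheta_j^c=(3+c\chi_j)/4$.

*States.* Component $j$ consists of a register of $m_j$ bits, a siren counter $a\in\{0,\dots,j^2\}$ and a prize counter $g\in\{0,\dots,n_j\}$. It is *at rest* if all of these are zero. A state consists of a sign and all the components, only finitely many of which are not at rest. Let $o_c$ be the state with sign $c$ and all components at rest.

*Controls.* A control specifies a sign $c$, an index $j\in\{j_0,j_0+1,\dots,\infty\}$, and whether to *probe* or to *bet* on $j$. The index set is the one-point compactification of $\{j_0,j_0+1,\dots\}$. Component $\infty$ is permanently at rest.

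*Transitions.* All random choices are independent. The new sign of the state equals $c$ with probability $3/4$. Each component $j$ is *reset* with probability $m_j^{-4}$. A reset draws independent Bernoulli$(r_j)$ bits, a uniform $a$, and a $g$ from a fully supported law with mass $1/2$ at zero. If there is no reset, the first bit of the register is removed and a Bernoulli$(r_j)$ bit is appended. Then:

- If the removed bit is 1, there is a *false alarm*, and $(a,g)$ becomes $(j^2,0)$.
- If it is 0 and $j$ is being probed, there is a *true alarm* with probability $\vartheta^c_jr_j$, and $(a,g)$ becomes $(j^2,n_j)$.
- If there is no alarm, each positive counter decreases by one.

*Observations.* The next observation is the indicator that the control probes a component whose current $a$ is positive, flipped with probability $1/4$.

*Cost.* The running cost is $I\{\text{state and control have different signs}\}-1/4$, minus the gain from a bet. A bet on $j$ gains $1$ if its prize counter is positive, and $-1$ otherwise.

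Put
$$\omega_t=\frac{\alpha^t}{n_{j(t)}}\sum_{i=1}^{n_{j(t)}}\alpha^i,\qquad F_c(\alpha)=\sum_{t\ge0}\vartheta^c_{j(t)}b_t\,\omega_t.$$
The weights $\omega_t$ are nonincreasing and at most $\alpha^t$.

**Lemma 5.1.** *If $j_0$ is large, then for all $\alpha\in(0,1)$ and $c=\pm1$,*
$$0\le V_\alpha(\delta_{o_c})+\tfrac14+F_c(\alpha)\le\tfrac1{100}.$$

**Proof.** *Lower bound.* Tell the controller in advance all reset times, the siren values drawn at resets and the observation flips. Tell it also of each alarm as it occurs, but not whether it is true. This information determines the observations.

Call the transition from $t$ to $t+1$ *clean* for $j$ if $t<m_j$ and component $j$ has not yet been reset. At all other transitions without a reset, the removed bits are independent Bernoulli$(r_j)$ variables that have not been seen before. An alarm at such a transition is true with conditional probability at most $1/2$. A reset leaves $g>0$ with probability $1/2$. Later information does not alter these probabilities, since $g$ influences nothing that is revealed.

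Consider the last alarm or reset of component $j$ before a bet on it. The bet can have positive conditional mean gain only if there was a clean alarm in the preceding $n_j$ transitions. So the mean discounted gain is bounded by crediting $\alpha^t\sum_{i=1}^{n_j}\alpha^i$ to each clean alarm at $t$.

Only indices $j\ge j(t)$ can produce a clean alarm at $t$. Let $c_t$ be the sign of $Z_t$. Since $r_jn_j$ at least halves from one index to the next and $1/2\le\vartheta^c_j\le1$, the mean gain is at most
$$E\sum_t\vartheta^{c_t}_{j(t)}b_t\,\omega_t.$$
By Abel summation and $|\Sigma|\le1/4$, a maximal run of times with $c_t=-c$ that starts at $t_0$ raises the sum above $F_c(\alpha)$ by at most $\alpha^{t_0}/2$. The first part of the cost has mean
$$-\tfrac14+P(c_0\ne c)+\tfrac12\sum_{t\ge1}\alpha^tP(c_t\ne c_{t-1}).$$
Each such run thus costs at least what it earns, which proves the lower bound.

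*Upper bound.* Always use sign $c$. If no betting is under way at the start of window $j$, probe $j$ during that window. The first time that a majority of the last $j^2$ observations from these probes equal 1, bet on $j$ for $n_j-j^2$ steps. Bet at most once per window, and probe $\infty$ at all remaining times.

Toss in advance the coins that decide true alarms in window $j$, and let $t^*$ be the time of the first success, if any. Say that a *mishap* occurs if one of the following holds:

- component $j$ is reset before time $2n_j$;
- at least half of some $j^2$ consecutive observations from the window are flipped;
- $t^*$ exists and a 1 is appended to register $j$ before time $2n_j$.

By Hoeffding's inequality, the probability of a mishap is at most
$$2n_jm_j^{-4}+m_je^{-j^2/8}+2m_jn_jr_j^2\le C4^{-j}/n_j.$$
Here and below $C$ is independent of $j_0$. In particular, window $i$ triggers betting with probability at most $C4^{-i}$. That betting ends by time $2n_i$, so it can reach window $j$ only if $i>j/2$. Window $j$ is therefore used with probability at least $1-C2^{-j}$, independently of its coins.

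Suppose it is used and there is no mishap. Then every bet on $j$ wins. If $t^*<m_j-j^2$, betting starts between $t^*+2$ and $t^*+j^2+1$, and gains at least $n_j\omega_{t^*}-j^2$. For $t$ in the window, $P(t^*=t)\ge\vartheta_j^cr_j(1-m_jr_j)$. Since $m_jr_jn_j\le1$, the mean gain from the window, mishaps included, is at least
$$\sum_{t:\,j(t)=j}\vartheta^c_jb_t\,\omega_t-C2^{-j}.$$
Sum over $j\ge j_0$ and take $j_0$ large. $\square$

The Appendix realizes this model on $\mathbb R$, with $o_{+1}$ and $o_{-1}$ at the points $0$ and $1$, and verifies the hypotheses.

**Theorem 5.1.** *For each $0\le s\le1/2$ there is a model as in Section 2, with $S=\mathbb R$ and $W=\{0,1\}$, that satisfies $(\mathrm L_s)$ and conditions (5) and (10) of Borkar and Budhiraja (2004), and has the following properties.*

(i) *The renormalized values do not converge:*
$$\liminf_{\alpha\to1}\,[V_\alpha(\delta_0)-V_\alpha(\delta_1)]\le-\tfrac1{10},\qquad\limsup_{\alpha\to1}\,[V_\alpha(\delta_0)-V_\alpha(\delta_1)]\ge\tfrac1{10}.$$

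(ii) *$\beta=0$ and $V_\alpha(\delta_0)\to-\infty$. For $\alpha$ near 1, $V_\alpha(\delta_0)\le-L^{1/2-s}/(C\log L)$.*

(iii) *There is no constant $C'$ such that $|V_\alpha(\pi)-V_\alpha(\pi')|\le C'(\pi(\mathscr V)+\pi'(\mathscr V))$ for all $\alpha$ and all $\pi,\pi'\in\mathscr P_0$.*

**Proof.** Abel summation gives
$$F_{+1}(\alpha)-F_{-1}(\alpha)=\sum_t(\omega_t-\omega_{t+1})\Sigma(t).$$
Let $J$ be an index after which $\chi$ changes sign, and take $1-\alpha=1/m_J$. As $J\to\infty$, the weights $\omega_t-\omega_{t+1}$ put mass $1-o(1)$ on the windows $j$ with $|j-J|\le\lceil\log_2J\rceil$. By (16), $\Sigma$ varies by $O(J^{-1/2})$ over these windows. So $F_{+1}-F_{-1}$ tends to $1/8$ along one sequence and to $-1/8$ along another. Lemma 5.1 gives (i).

Since $b_t\to0$, we have $(1-\alpha)F_c(\alpha)\to0$. Thus $\beta=0$ by Theorem 4.1. In windows with $n_j\le1/(1-\alpha)$, the weight $\omega_t\ge\alpha^{2n_j}$ is bounded below. Hence $F_c(\alpha)$ is at least a constant times the sum of $m_jr_jn_j$ over these windows, and (16) gives (ii).

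If the bound in (iii) held, the proof of Theorem 4.1 would apply with $S_\alpha$ replaced by a constant, since the filter stays in $\mathscr P_0$. Then $V_\alpha(\delta_0)$ would be bounded, contradicting (ii). $\square$

**Remark.** The bound in (iii) is the one derived in Section 3 of Borkar and Budhiraja (2004), by running two copies of the state under one control until they reach a pseudo-atom. After that time the control still reads the observations of only one copy, so the two costs need not have the same mean. The finite state predecessor of that argument was the subject of a correction (Borkar, 2007). By Theorems 4.1 and 5.1, the bound holds for all models satisfying $(\mathrm L_s)$ exactly when $s>1/2$. Theorem 5.1 does not assert that (14) has no solution on $\mathscr P_0$.

## Appendix A

We first verify the Liapunov conditions for the countable model. Give component $j$ height zero if it is at rest. Otherwise its height is the largest of $m_j+a$ (if $a>0$), $m_j+g$ (if $g>0$), and $2m_j+i$ over the register positions $i$ that hold a 1. Let $H$ be the greatest height of a component. The sets $\{H\le R\}$ are finite.

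In one transition,
$$H_{n+1}\le(H_n-1)^+\vee\Lambda_n,\tag{A.1}$$
where $\Lambda_n$ is the largest of the following numbers, or zero if there are none: $3m_j$ for each $j$ with an appended 1, and $3n_j$ for each $j$ with a reset or a true alarm. At most one component is probed. By (16), the variables $\Lambda_n^2\ell(\Lambda_n)$ are therefore uniformly integrable over all states and controls.

Put
$$\mathscr V=1+H\ell(H),\qquad\hat{\mathscr V}=2\sum_{i=0}^H(1+i\ell(i)).$$
By (A.1) and uniform integrability, outside a finite set we have $P_u\mathscr V\le\mathscr V-\ell(H)/2$ and $P_u\hat{\mathscr V}\le\hat{\mathscr V}-\mathscr V$. On that finite set, both left sides are bounded. Regarding $\hat{\mathscr V}$ as a function of the height, we also have, for every $R$,
$$\hat{\mathscr V}(H_n)\le\hat{\mathscr V}(H_0)+\hat{\mathscr V}(R)+\sum_{t<n}\hat{\mathscr V}(\Lambda_t)I\{\Lambda_t>R\}.$$
So $E[\hat{\mathscr V}(H_n)]=o(n)$ whenever $E[\hat{\mathscr V}(H_0)]<\infty$.

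Number the states $0,1,2,\dots$ in order of nondecreasing height, beginning with $o_{+1},o_{-1}$. Let $\Pi(i,u;i',y)$ be the transition probability. It is continuous in $u$, as is the cost, because in a given state all components of large index are at rest and $r_j\to0$.

Moreover, $\Pi(i,u;i',y)\ge\epsilon(i,i')>0$ for all $u$ and $y$. To see this, reset the components that are not at rest in $i$ or in $i'$, and let nothing happen in the others. The latter event has probability bounded away from zero, since $\sum_j(r_j+m_j^{-4})<\infty$.

For $x\in\mathbb R$, let $\mu_x=\delta_i$ when $\big||x|-i\big|\le1/4$, and interpolate linearly in between. Let $f$ be a continuous probability density supported in $[-1/4,1/4]$. The functions $z\mapsto\mu_z(i')$ have compact, locally finite supports. So for each $i$ there is a continuous $\psi_i:\mathbb R\to(0,1]$ with
$$q_i(i'):=\int\psi_i(z)\mu_z(i')\,dz\le\epsilon(i,i')\qquad\text{for all }i'.$$
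Let $\eta$ be uniform on $\{0,1\}$ and define
$$\varphi(x,u,z,y)=2\sum_i\mu_x(i)\Big\{\psi_i(z)+\sum_{i'}\big[\Pi(i,u;i',y)-q_i(i')\big]f(z-i')\Big\}.$$
This is a bounded, continuous, strictly positive transition density. We have $\varphi/\int\varphi\,d\eta\le2$, which gives condition (5) of Borkar and Budhiraja. Extend $k$, $\mathscr V$ and $\hat{\mathscr V}$ to $\mathbb R$ by averaging against $\mu_x$.

Realize each transition by drawing a label $I_n$ from $\mu_{X_n}$ and then using the corresponding summand. Integrating the expression in braces against $\mu_z(i')\,dz$ gives $\Pi(i,u;i',y)$. So $(I_n,Y_n)$ is exactly the countable model, and the two models have the same mean cost under every admissible control.

The drift inequalities and the $o(n)$ bound are linear, so they pass to $\mathbb R$ as well. Finally, every $m_j+1$ occurs as a height. For large $|x|$, the labels charged by $\mu_x$ therefore have heights within a factor of 4, and $\ell(\mathscr V(x))\le C\ell(H)$ for each of them. This gives (2) and completes the verification.
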